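# The Exact Order of Reduction of Degree-Theoretic Existence Theorems to The Basic Theorem of Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subset\mathbf R^n$, $n\ge2$, be closed and convex with nonempty interior. Consider the variational inequalities on $K$ whose continuous mappings have prescribed values, and no solutions, outside a ball. If their common degree $N$ is nonzero, all of them are solvable. We show that this existence theorem reduces to the basic theorem of complementarity, through an auxiliary problem of higher dimension that evaluates the mapping at $q(N)$ points at a time. Here $q(N)$ is the largest prime power dividing $N$. No continuous reduction that turns every auxiliary solution into a list of candidate solutions can use fewer points, even with contractible-valued mappings. Between single-valued problems of nonzero degrees $N$ and $N'$, the second of sufficiently high dimension, the exact number is $q(N/\gcd(N,N'))$.

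The same formula gives the exact query cost of reductions between the corresponding matching problems, on sufficiently large sets and with no continuity assumption. It follows that certain explicit families of planar complementarity problems belong to PPAD in the black-box model if and only if $q(N)$ is polynomially bounded. It also follows that the Nullstellensatz degree upper bound of Beame and Riis for the bijective pigeonhole principle is exact for every prime, given enough holes.

## 0. Notation

We write $U_R$ for the open Euclidean ball of radius $R$ about the origin and $P_K$ for the projection onto a closed convex set $K$. The space of nonempty subsets of $K$ with at most $k$ points, with the Hausdorff metric, is $K^{(k)}$. Spaces of mappings carry the topology of uniform convergence on compact sets. The field with $p$ elements is $\mathbf F_p$.

For nonzero integers $N$ and $N'$, let $q(N)$ be the largest prime power dividing $N$, with $q(\pm1)=1$, and put
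$$q(N,N')=q\big(N/\gcd(N,N')\big).$$

## 1. Introduction

For a closed convex set $K\subset \mathbf R^n$ and a continuous $f:K\to\mathbf R^n$, the *variational inequality problem* $VIP(f,K)$ asks for $\bar x\in K$ with
$$\langle f(\bar x),x-\bar x\rangle\ge0,\quad\forall x\in K .$$
When $K=\mathbf R^n_+$, this is the *complementarity problem* $CP(f)$.

The basic theorem of complementarity, due to Eaves [6], provides a connected set of solutions to the problems obtained by truncating $K$ to growing compact convex sets $D(t)$. Such a set is called a *Browder set*. Kojima [13] extended the theorem in order to derive the known existence theorems from one principle. Yao [21] extended it to the generalized variational-like inequality problem $GVIP(F,\theta,\tau,K,C)$ of Parida and Sen [17], where $F$ is a point-to-set mapping with contractible values.

A second source of existence theorems is topological degree; see Ha [12], Gowda [11], and Facchinei and Pang [7]. The usual coercivity conditions give degree one, whereas any nonzero degree ensures a solution. We ask whether the unification sought in [13] and [21] extends to these theorems, and at what cost.

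We prove that it does extend, and that the cost is exactly the largest prime power dividing the degree. For instance, degree $60$ requires five simultaneous evaluations of $f$, and degree $61$ requires sixty-one. We also find the exact cost of passing between any two nonzero degrees.

The closest earlier work concerns the discrete form of the question. Complementary pivoting from one known starting point defines the class PPAD of Papadimitriou [16]. Goldberg and Hollender [10] showed that polynomially many known starting points can be reduced to one. Beame and Riis [2] considered the bijective pigeonhole principle with $p^\alpha$ more pigeons than holes, and placed its Nullstellensatz degree over $\mathbf F_p$ between $2^\alpha-1$ and $p^\alpha-1$. Their lower bound already gives a separation from PPAD for large powers of a fixed prime. We obtain exact values for all pairs of nonzero degrees.

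The continuous result is proved in Section 2 and applied to the basic theorem in Section 3. Section 4 treats discrete reductions.

## 2. The Main Result

Throughout, $K$ is closed and convex with nonempty interior in $\mathbf R^n$, and $n\ge2$. A *class* on $K$ is a nonempty convex set $\mathcal C$ of continuous mappings $K\to\mathbf R^n$ such that one ball $U_R$ contains the solutions of $VIP(f,K)$ for all $f\in\mathcal C$. These solutions are the zeros of
$$\Phi_f(v)=v-P_K\big(P_Kv-f(P_Kv)\big),\qquad v\in\mathbf R^n .$$
By convexity, $\deg(\Phi_f,U_R,0)$ is the same for all $f\in\mathcal C$. We call it the *degree* of $\mathcal C$.

Suppose that $U_R$ meets $K$ and contains all solutions of $VIP(f_0,K)$. The continuous mappings that agree with $f_0$ on $K\setminus U_R$ form a class, which we call *full*. If the hypothesis of an existence theorem involves only the values of $f$ outside $U_R$ and excludes solutions there, then the theorem asserts that all members of certain full classes are solvable.

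Let $\mathcal C$ and $\mathcal C'$ be classes on $K$ and $K'$. A *reduction of order $k$* of $\mathcal C$ to $\mathcal C'$ is a pair of continuous mappings
$$T:\mathcal C\to\mathcal C',\qquad A:\mathcal C\times K'\to K^{(k)}$$
such that the list $A(f,u)$ contains a solution of $VIP(f,K)$ whenever $u$ solves $VIP(Tf,K')$. The reduction is *local* if $A=A(u)$ is independent of $f$, and $(Tf)(u)$ depends on $f$ only through its values on $A(u)$.

We use two theorems of Hopf (see [14]).

- A mapping of degree zero on a bounded connected open subset of $\mathbf R^m$ can be made free of zeros without changing its boundary values.
- Two mappings of equal degree on a ball are homotopic without zeros on the boundary.

Four lemmas are needed.

**Lemma 2.1.** *Let $\mathcal C$ be a full class of degree $N$. There is a closed ball $B_0\subset\operatorname{int}K$ with the following property. Every continuous $g:B_0\to\mathbf R^n$ of degree $N$, without zeros on $\partial B_0$, extends to a member of $\mathcal C$ that has no solutions outside $B_0$. The extension can be chosen to depend only on $g|_{\partial B_0}$ outside $B_0$.*

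**Proof.** Choose $R_1<R$ such that $U_{R_1}$ contains the solutions for $f_0$, and choose $x_0\in\operatorname{int}K$. The point $v(x)=P_K(x-f_0(x))$ satisfies
$$\langle f_0(x),v(x)-x\rangle\le-\|v(x)-x\|^2 .$$
Take continuous $\lambda,\mu:K\to[0,1]$ with $\lambda=0$ outside $U_R$, $\mu=1$ on $K\cap U_{R_1}$, and $\lambda=1$ wherever $\mu>0$. Put
$$w=(1-\mu)v+\mu x_0,\qquad f_1(x)=(1-\lambda(x))f_0(x)+\lambda(x)\big(x-w(x)\big).$$
Then $f_1\in\mathcal C$ and $\langle f_1(x),w(x)-x\rangle\le-\|w(x)-x\|^2$.

Let $x\in\partial K$. If $\mu(x)>0$, then $w(x)\in\operatorname{int}K$. If $\mu(x)=0$, then $w(x)=v(x)\ne x$. In both cases $w(x)\neq x$, so $x$ is not a solution for $f_1$.

Hence the solutions for $f_1$ are its zeros in $\Omega=U_R\cap\operatorname{int}K$. Near them $\Phi_{f_1}=f_1$, so $\deg(f_1,\Omega,0)=N$. Let $B_0$ be any closed ball in $\Omega$. The set $\Omega\setminus B_0$ is connected, and the boundary values $f_1$ on $\partial\Omega$ and $g$ on $\partial B_0$ have total degree zero. Extend them without zeros to $\Omega\setminus B_0$, and use $f_1$ outside $\Omega$. $\square$

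**Lemma 2.2.** *Let $N,N'\ne0$ and $k=q(N,N')$. Let $H=\pm t+\cdots$ be an integer polynomial without constant term. Then $N'$ is an integer combination of the coefficients of $t,\dots,t^k$ in $(1+H)^{|N|}$.*

**Proof.** We may assume $N>0$. Let $g$ be the greatest common divisor of these coefficients. The substitution $t\mapsto H$ is an automorphism of $\mathbf Z[t]/(t^{k+1})$, so $g$ divides $\binom Nj$ for $1\le j\le k$.

Let a prime $p$ have exponents $\alpha$ in $N$ and $\beta$ in $N'$. If $\alpha\le\beta$, its exponent in $g$ is at most $\beta$, because $g$ divides $N$. Otherwise $j=p^{\alpha-\beta}\le k$, and $p$ has exponent exactly $\beta$ in
$$\binom Nj=\frac Nj\prod_{0<i<j}\frac{N-i}{i}.$$
Thus $g$ divides $N'$. $\square$

We next construct a system of equations that seeks several zeros of a mapping at once. Let $M_j$ be the smooth manifold of unordered $j$-tuples $u=\{u_1,\dots,u_j\}$ of distinct points of $\mathbf R^n$. Let $d_{il}(u)$ be the least $d\ge0$ such that $u_i$ and $u_l$ are joined by a chain of points of $u$ with steps of length at most $d$. Put
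$$\psi(d)=\min\{1,(2-d)_+\},\qquad \pi_i(u)=\frac{\sum_l\psi(d_{il})\,u_l}{\sum_l\psi(d_{il})}.$$
These mappings are continuous and commute with relabelling. The point $\pi_i(u)$ involves only the points joined to $u_i$ by steps shorter than $2$. If $\|u_i-u_{i'}\|\le1$, then $\max(1,d_{il})=\max(1,d_{i'l})$ for every $l$. Therefore
$$\|\pi_i(u)-u_i\|<2j,\qquad\text{and}\qquad \pi_i(u)=\pi_{i'}(u)\ \text{ if }\ \|u_i-u_{i'}\|\le1. \tag{1}$$
For a continuous $\Phi:\mathbf R^n\to\mathbf R^n$, let $V_j^\Phi$ be the tangent vector field on $M_j$ whose component at $u_i$ is
$$\Phi(\pi_i(u))-\sum_l\big(1-\|u_i-u_l\|\big)_+(u_i-u_l). \tag{2}$$
The index computation below is modelled on the product formula for Euler characteristics of configuration spaces; see Gal [9].

**Lemma 2.3.** *Let $\Phi$ have a bounded zero set and degree $N\ne0$.*

(i) *$V_j^\Phi(u)=0$ if and only if $\Phi(\pi_i(u))=0$ for all $i$ and $\|u_i-u_l\|\ge1$ for all $i\ne l$. In particular, the zero set of $V_j^\Phi$ is compact and has an integer index $I_j$.*

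(ii) *If $N'\neq0$ and $k=q(N,N')$, then $N'$ is an integer combination of $I_1,\dots,I_k$.*

**Proof.** Suppose that $V_j^\Phi(u)=0$. Join $i$ to $l$ when $\|u_i-u_l\|<1$, and sum (2) over a component of this graph. The interaction terms cancel, and $\pi_i(u)$ is constant on the component by (1). Hence $\Phi(\pi_i(u))=0$ for all $i$. Taking the inner product of (2) with $u_i$ and summing over $i$ now gives
$$\sum_{i<l}\big(1-\|u_i-u_l\|\big)_+\|u_i-u_l\|^2=0 .$$
The points are distinct, so their mutual distances are at least $1$. The converse is clear, and compactness follows from (1). This proves (i).

By (i), a homotopy of $\Phi$ with uniformly bounded zeros keeps the zeros of $V_j^\Phi$ in one compact subset of $M_j$. By Hopf's theorem, $I_j$ therefore depends only on $N$, and we may choose $\Phi$ conveniently.

Take $|N|$ closed balls $B_s$ of radius $2k$, with centres $a_s$, at mutual distances greater than $2$. Let $L$ be an orthogonal matrix with $\det L=\operatorname{sgn}N$. By Hopf's theorem there is a $\Phi$ that equals $L(v-a_s)$ on each $B_s$ and has no other zeros.

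For $j\le k$, every zero of $V_j^\Phi$ has all its points in the interiors of these balls. On the open set where exactly $j_s$ points lie in $\operatorname{int}B_s$, with $\sum j_s=j$, the field is the product of translates of the fields $V^L_{j_s}$. All zeros of $V^L_{j_s}$ have their points in $U_{2k}$. Additivity and multiplicativity of the index give
$$1+\sum_{j=1}^kI_jt^j\equiv(1+H)^{|N|}\pmod{t^{k+1}},\qquad H=\sum_{j=1}^k\operatorname{ind}(V_j^L)\,t^j .$$
Since $\operatorname{ind}(V_1^L)=\det L=\pm1$, Lemma 2.2 proves (ii). $\square$

For the lower bound we use the following theorem of Fuks [8] and Vassiliev [20]. A complete proof is given by Blagojević and Ziegler [3, Sections 3 and 4].

*Let $Q=p^\alpha>1$. There is a compact polyhedron $E$ of ordered $Q$-tuples of distinct points of the plane, invariant under permutations, with the following property. Let $\mathfrak G$ be the symmetric group if $p=2$ and the alternating group otherwise, and let $W=\{s\in\mathbf R^Q:\sum s_i=0\}$. Then the vector bundle $\xi=(E\times W)/\mathfrak G$ over $\Delta=E/\mathfrak G$ has nonzero Euler class $e\in H^{Q-1}(\Delta;\mathbf F_p)$.*

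In [3] the class is computed for the symmetric group with twisted coefficients. It takes the value $1$ on the single orbit of top cells, where all coboundaries are divisible by $p$. For odd $p$, passage to the double cover is injective in cohomology modulo $p$, which gives the form stated.

Smale [18] and Vassiliev [20] used the cohomology of configuration spaces to bound the branching of root-finding algorithms. We combine it with the idea behind Dold's fixed point transfer [5].

**Lemma 2.4.** *Let $\mathcal C$ be a full class of degree $N\ne0$, and let $Q=p^\alpha>1$ divide $N$. There is a continuous family $f_z\in\mathcal C$, $z\in\Delta$, with the following property. Suppose that*

(i) *$B\subset\mathbf R^m$ is a closed ball, $\Gamma$ is a compact metric space, and $\rho=(z,u):\Gamma\to\Delta\times B$ is continuous with nonempty contractible fibres,*

(ii) *$h:\Gamma\to\mathbf R^m$ is continuous, and on $\Gamma'=\rho^{-1}(\Delta\times\partial B)$ it is homotopic in $\mathbf R^m\setminus\{0\}$ to $\varphi\circ u$, where $\varphi:\partial B\to\mathbf R^m\setminus\{0\}$ has degree prime to $p$.*

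*Then there is no continuous $A:\Gamma\to K^{(Q-1)}$ such that $A(\gamma)$ contains a solution of $VIP(f_{z(\gamma)},K)$ whenever $h(\gamma)=0$.*

**Proof.** Identify the ball $B_0$ of Lemma 2.1 with the unit ball of $\mathbf C\times\mathbf R^{n-2}$, and scale $E$ so that all $|z_i|\le1/2$. Let $\lambda:B_0\to[0,1]$ be continuous, equal to $1$ on the ball of radius $1/2$ and to $0$ on $\partial B_0$. Put
$$g_z(\zeta,w)=\Big(\prod_{i=1}^Q\big(\zeta-\lambda(\zeta,w)z_i\big)^{|N|/Q},\ w\Big),$$
and conjugate the first coordinate if $N<0$. The boundary values have degree $N$ and do not depend on $z$. Lemma 2.1 extends $g_z$ to a continuous family $f_z\in\mathcal C$. The solutions for $f_z$ are exactly the $Q$ points $(z_i,0)$.

Suppose that $A$ exists. Subtract their mean from the $Q$ numbers $\operatorname{dist}((z_i,0),A(\gamma))$, where $z=z(\gamma)$. This defines a continuous section $s$ of the pullback of $\xi$ to $\Gamma$. If $h(\gamma)=0$, then one of these distances vanishes. Not all of them vanish, since $A(\gamma)$ has fewer than $Q$ points. Hence $s(\gamma)\ne0$.

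For small $\eta>0$, the section $s$ therefore has no zero on $\Gamma_2=\{\|h\|\le\eta\}$, while $\Gamma_1=\{\|h\|\ge\eta\}$ contains $\Gamma'$.

Use Čech cohomology with coefficients in $\mathbf F_p$. By the Vietoris–Begle theorem [19, Section 6.9], a continuous surjection of compact spaces with acyclic fibres induces an isomorphism in cohomology. Hence
$$\rho^*:H^*(\Delta\times B,\Delta\times\partial B)\to H^*(\Gamma,\Gamma')$$
is an isomorphism. Let $\iota$ generate $H^m(\mathbf R^m,\mathbf R^m\setminus\{0\})$, and let $\iota_B$ be the corresponding generator of $H^m(B,\partial B)$. By (ii) and the Künneth formula,
$$z^*e\smile h^*\iota=(\deg\varphi)\,\rho^*(e\times\iota_B)\ne0 .$$
On the other hand, $z^*e$ comes from $H^*(\Gamma,\Gamma_2)$ and $h^*\iota$ comes from $H^*(\Gamma,\Gamma_1)$. Their product comes from $H^*(\Gamma,\Gamma_1\cup\Gamma_2)=0$, a contradiction. $\square$

**Theorem 2.5.** (The reduction theorem) *Let $\mathcal C$ and $\mathcal C'$ be classes on $K\subset\mathbf R^n$ and $K'\subset\mathbf R^m$, of nonzero degrees $N$ and $N'$. Put $k=q(N,N')$.*

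(i) *If $\mathcal C'$ is full and $m>2nk$, then there is a local reduction of order $k$ of $\mathcal C$ to $\mathcal C'$.*

(ii) *If $\mathcal C$ is full, then every reduction of $\mathcal C$ to $\mathcal C'$, local or not, has order at least $k$.*

**Proof.** Fix $f_0\in\mathcal C$, and let $U_R$ contain the solutions for all members of $\mathcal C$. By Lemma 2.3 there are integers $c_j$ with $\sum_{j\le k}c_jI_j=N'$.

For every $f\in\mathcal C$, the zeros of $V_j^{\Phi_f}$ lie in the compact set $S_j\subset M_j$ of configurations with mutual distances at least $1$ and norms at most $R+2k$. Choose a compact $nj$-dimensional submanifold with boundary $W_j\subset M_j$ whose interior contains $S_j$. Choose also a continuous $\chi_j:W_j\to[0,1]$ that equals $1$ on $S_j$ and $0$ on $\partial W_j$.

Embed $W_j$ smoothly in $\mathbf R^m$ by Whitney's theorem. For small $\delta>0$, let $Y$ be the tube of points $u+\nu$, where $u\in W_j$, $\nu$ is normal to $W_j$ at $u$, and $\|\nu\|\le\delta$. Regarding tangent vectors as vectors of $\mathbf R^m$, define on $Y$
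$$\theta_f(u+\nu)=V_j^{\Phi_{\hat f}}(u)+\nu,\qquad \hat f=f_0+\chi_j(u)\big(1-\|\nu\|/\delta\big)(f-f_0),$$
$$A(u+\nu)=\{P_K\pi_1(u),\dots,P_K\pi_j(u)\}.$$
For each fixed $(u,\nu)$ we have $\hat f\in\mathcal C$. The value $\theta_f(u+\nu)$ depends on $f$ only through its values on $A(u+\nu)$.

If $\theta_f(u+\nu)=0$, then both its tangential and its normal part vanish. So $\nu=0$ and $u\in S_j$, whence $\hat f=f$. By Lemma 2.3, all points of $A(u)$ then solve $VIP(f,K)$. On $\partial Y$ the mapping $\theta_f$ has no zeros and is independent of $f$. Its degree on $Y$ is $I_j$, because adding the identity in the normal directions preserves the index [15, Section 6].

Let $B_0$ be the ball given by Lemma 2.1 for $\mathcal C'$. For each $j$, place $|c_j|$ such tubes in $\operatorname{int}B_0$, all the tubes being disjoint. When $c_j<0$, compose $\theta_f$ with a reflection. The total degree on the tubes is then $N'$.

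Each tube has the homotopy type of a complex of dimension at most $m-2$. By Alexander duality, the complement of the tubes in $\operatorname{int}B_0$ is connected. Prescribe any boundary values of degree $N'$ on $\partial B_0$. Hopf's theorem extends $\theta_f$ over this complement, without zeros and independently of $f$. Lemma 2.1 extends it further to a member $Tf$ of $\mathcal C'$, whose solutions are exactly the zeros in the tubes.

To extend $A$, retract a neighbourhood of the tubes onto them, and use a cutoff function to shrink the list linearly to a fixed point of $K$ inside that neighbourhood. The resulting $T$ and $A$ are continuous. This proves (i).

For (ii) we may assume $k>1$. Then $k=p^{\alpha-\beta}$, where a prime $p$ has exponents $\alpha$ in $N$ and $\beta$ in $N'$. Let $(T,A)$ be a reduction of order $d$. By (i), there is a local reduction $(T',A')$ of order $p^\beta$ of $\mathcal C'$ to a full class of degree $N'/p^\beta$ on a whole Euclidean space. Compose the two reductions, using the lists
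$$\bigcup\{A(f,v):v\in A'(u)\}.$$
The result has order $dp^\beta$, and its target has degree prime to $p$. Apply Lemma 2.4 with $Q=p^\alpha$, a large ball $B$, $\Gamma=\Delta\times B$ and $h(z,u)=(T'Tf_z)(u)$. It gives $dp^\beta\ge p^\alpha$, so $d\ge k$. $\square$

**Remarks.**

(i) Degree theory is used to build the part of the auxiliary problem that does not depend on $f$. The theorem compares existence problems; it does not offer proofs free of degree theory.

(ii) In the reduction of part (i), every point of the list at an auxiliary solution is an exact solution. No limiting process or modulus of continuity is involved.

## 3. Application of The Main Result to The Basic Theorem

A *deduction of order $k$* for a class $\mathcal C$ consists of

- a nonempty compact convex set $Z$ in a Euclidean space,
- a point-to-set mapping $G:\mathcal C\times Z\to Z$ with closed graph and nonempty contractible values,
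- a continuous $A:\mathcal C\times Z\to K^{(k)}$ such that $A(f,w)$ contains a solution of $VIP(f,K)$ whenever $w\in G(f,w)$.

This definition covers two ways of using the basic theorem.

First, suppose that each $f$ is assigned a problem $GVIP(F,\theta,\tau,X,C)$ on fixed compact convex sets, satisfying the hypotheses of [21, Theorem 2.2] with $X$ in place of $D(t)$. Suppose also that $\theta$ and $\tau$ are continuous, and $F$ has closed graph, jointly with $f$. As in the proof of that theorem, take $G=\Pi\times F$, where $\Pi(x,y)$ is the set of minimizers of $\langle\theta(x,y),\tau(\cdot,x)\rangle$ on $X$. Every fixed point of $G$ solves the $GVIP$.

Second, suppose that one takes a connected set of solutions of $w\in G(f,w,t)$ from $t=0$ to $t=1$, and a continuous function $\sigma(f,w,t)$ that is negative at $t=0$. Such a set contains a point where $\sigma=0$, or where $t=1$ and $\sigma\le0$. The solutions of these two kinds are exactly the fixed points of $G\times\{P_{[0,1]}(t-\sigma)\}$ on $Z\times[0,1]$.

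**Theorem 3.1.** *For a full class $\mathcal C$ of degree $N$, the following are equivalent:*

(i) *$VIP(f,K)$ is solvable for every $f\in\mathcal C$,*

(ii) *$N\ne0$,*

(iii) *$\mathcal C$ has a deduction of some order.*

*In that case the least order is $q(N)$. It is attained by a local reduction to single-valued problems $CP(Tf)$, all of whose Browder sets for $D(t)=\{u\ge0:\|u\|\le t\}$ are bounded.*

**Proof.** If $N=0$, Lemma 2.1 with a nonzero constant $g$ gives an unsolvable member. So (i) implies (ii). The mapping $G(f,\cdot)$ has a fixed point by the Eilenberg–Montgomery theorem, so (iii) implies (i).

Let $N\ne0$. The continuous mappings on $\mathbf R^m_+$ that equal the identity outside $U_1$ form a full class of degree one. For large $m$, Theorem 2.5 gives a local reduction $(T,A)$ of order $q(N)$ to this class.

A solution $u$ of $VIP(Tf,D(t))$ satisfies $\langle (Tf)(u),u\rangle\le0$, and hence $\|u\|<1$. Thus every Browder set is bounded, and so contains a solution of $CP(Tf)$ by [21, Theorem 3.1]. The same bound shows that all solutions on $Z=D(1)$ solve $CP(Tf)$. Therefore $G(f,u)=\{P_Z(u-(Tf)(u))\}$ gives a deduction of order $q(N)$.

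Conversely, let $(Z,G,A)$ be any deduction, and suppose that $Q=q(N)>1$. Take the family $f_z$ of Lemma 2.4 and a ball $B$ about the origin with $Z\subset\operatorname{int}B$. Put
$$\Gamma=\{(z,u,y)\in\Delta\times B\times Z:\ y\in G(f_z,P_Zu)\},\qquad h(z,u,y)=u-y .$$
The fibres over $\Delta\times B$ are contractible. For $u\in\partial B$, the homotopy $u-ty$, $0\le t\le1$, has no zeros. If $h=0$, then $u$ is a fixed point of $G(f_z,\cdot)$. Lemma 2.4, applied to the lists $A(f_z,P_Zu)$, shows that the order is at least $Q$. $\square$

**Remarks.**

(i) The equivalence of (i) and (ii) is a form of Hopf's theorem. The new assertions are (iii) and the exact order.

(ii) For full classes, contractible values and general kernels $\tau$ do not lower the order below what the single-valued basic theorem achieves.

(iii) A deduction must produce a solution from every auxiliary fixed point. Arguments that single out one of them, for example by the orientation of a path, are not covered by the lower bound.

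Recall that $M$ is an $R_0$-*matrix* if $0$ is the only solution of the complementarity problem for $x\mapsto Mx$. Its degree [4, Chapter 6] is the degree of that problem.

**Corollary 3.2.** *Let $M$ be an $R_0$-matrix of order $n\ge2$ and degree $N\ne0$. For the class of mappings $Mx+g(x)$ on $\mathbf R^n_+$, with $g$ continuous and $\sup\|g\|\le1$, the least order of a deduction is $q(N)$.*

**Proof.** The solutions are uniformly bounded, since otherwise a limit of normalized solutions would contradict the $R_0$ property. The upper bound in Theorem 3.1 did not use that $\mathcal C$ is full, so it applies here.

For the lower bound, take the family $f_z$ of Lemma 2.4 in a full class containing $x\mapsto Mx$. By compactness, $\|f_z(x)-Mx\|\le c$ for some $c>0$ and all $z$ and $x$. The mappings $f_z(cx)/c$ belong to the present class, and their solutions are those of $f_z$ divided by $c$. The last part of the proof of Theorem 3.1 now applies. $\square$

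For example, let $M_n$ have diagonal entries $-1$ and all other entries $2$. Its principal submatrices are nonsingular, so it is an $R_0$-matrix. The solutions for $M_nx+(1,\dots,1)$ are the origin, of index $1$, and the $n$ unit vectors, each of index $-1$. Thus $M_n$ has degree $1-n$, and the least order is $q(n-1)$. For the direct sum of $s$ copies of $M_3$, a matrix of order $3s$, the least order is $2^s$.

## 4. The Necessary Conditions for Discrete Reductions

A pivoting algorithm need not depend continuously on its data, so the preceding lower bounds do not apply to it. We now obtain the same formula for reductions that may branch arbitrarily.

A *signed set* is a finite set $X=X^+\sqcup X^-$, and its *gap* is $|X^+|-|X^-|$. A *matching* is a family of disjoint pairs of elements of opposite signs. An element in no pair is *free*. A *query* at an element returns its partner, or reports that it is free. When the gap is nonzero, the *matching problem* asks for a free element. For gap one, with circuits answering the queries, this is the bijective pigeonhole problem, which is complete for PPAD (see [1], [16]).

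A *reduction of depth $d$* of $X$ to $X'$ assigns to each matching $\mathfrak m$ of $X$ a matching $\mathfrak m'$ of $X'$, subject to two conditions.

- Each query to $\mathfrak m'$ is answered by a decision tree making at most $d$ queries to $\mathfrak m$.
- If its answer is "free", then one of those queries was answered "free".

Depths multiply under composition.

An *observation of size $d$* prescribes the answers at $d$ elements. It is *defective* if one of the answers is "free". A function $\mu$ from the matchings of $X$ to $\mathbf F_p$ is an *$r$-hiding weight* if its total is $1$ and, for each defective observation of size less than $r$, the matchings satisfying it have total weight $0$.

The idea of building such weights on products of signed sets is due to Beame and Riis [2]. Their construction doubles $r$ while multiplying the gap by $p$. The next one multiplies both by $p$.

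**Lemma 4.1.** *Let $p$ be prime, and let $Y$ be a signed set with $|Y^+|=2p-1$ and $|Y^-|=p-1$. If $X$ has an $r$-hiding weight, then $X\times Y$, with the product of the signs, has a $pr$-hiding weight.*

**Proof.** The *blocks* of a matching $\mathfrak m$ of $X$ are its pairs and its free singletons. For each block $E$ independently, choose a set $S\subset Y^+$ of size $p-1$. Then choose, separately for each $x\in E$, a bijection $\sigma_x:Y^-\to S$.

Match $(x,y)$ with $(x,\sigma_x(y))$ for $y\in Y^-$. For $y\in Y^+\setminus S$, match $(x,y)$ with $(x',y)$ if $E=\{x,x'\}$, and leave $(x,y)$ free if $E=\{x\}$.

Give each choice for $E$ the weight $((p-1)!)^{-|E|}\in\mathbf F_p$. These weights sum to $\binom{2p-1}{p-1}=1$ in $\mathbf F_p$. Together with the given weight $\mu(\mathfrak m)$, they define a weight of total $1$ on the matchings of $X\times Y$.

Fix a defective observation $O$ of size less than $pr$. We may assume that some matching satisfies it. Call an answer at $(x,y)$ *internal* if it names a partner in the fibre $\{x\}\times Y$. If all prescribed answers in that fibre are internal and specify $h$ distinct pairs, put
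$$g_x=(p-1-h)!/(p-1)!\,.$$
Otherwise put $g_x=0$. For a possible block $E$, let $w_E$ be the total weight of the choices for $E$ that satisfy $O$ on $E\times Y$. We claim that
$$w_E=\prod_{x\in E}g_x\quad\text{if $O$ queries fewer than $p$ elements of }E\times Y. \tag{3}$$

If the answers on $E\times Y$ cannot occur, then one of them is not internal, and both sides vanish. Otherwise they force $i$ elements of $Y^+$ into $S$ and $j$ other elements out of $S$, where $i+j\le p-1$. Here $j=0$ exactly when all these answers are internal.

For each admissible $S$, the admissible bijections have the same total weight. When $j=0$, this weight is $\prod_{x\in E}g_x$. The number of admissible sets $S$ is
$$\frac{(2p-1-i-j)!}{(p-j)!\,(p-1-i)!}.$$
Modulo $p$, this is $1$ if $j=0$ and $0$ if $j\ge1$. This proves (3).

Put $e_E=w_E-\prod_{x\in E}g_x$. Given $\mathfrak m$, the weight of $O$ is
$$\prod_{E\text{ a block of }\mathfrak m}w_E=\sum_{\mathcal H}\ \prod_{E\in\mathcal H}e_E\prod_{x\notin\bigcup\mathcal H}g_x, \tag{4}$$
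where $\mathcal H$ runs over the sets of blocks of $\mathfrak m$. The term belonging to $\mathcal H$ does not otherwise depend on $\mathfrak m$.

Suppose that this term is nonzero. By (3), each member of $\mathcal H$ accounts for at least $p$ queries, so $|\mathcal H|<r$. Let $O$ declare an element of the fibre over $x_0$ free. Then $g_{x_0}=0$, and $w_E=e_E=0$ for every pair $E$ containing $x_0$. Hence $\{x_0\}\in\mathcal H$.

The condition that all members of $\mathcal H$ be blocks of $\mathfrak m$ is therefore a defective observation on $X$ of size $|\mathcal H|<r$. It has $\mu$-weight zero. Multiplying (4) by $\mu(\mathfrak m)$ and summing over $\mathfrak m$ shows that $O$ has weight zero. $\square$

**Theorem 4.2.** *Let $X$ have gap $N\ge1$, let $N'\ge1$, and put $k=q(N,N')$.*

(i) *There is a reduction of depth $k$ of $X$ to a signed set of gap $N'$. Its queries can be answered in time polynomial in $k$, $\log|X|$ and $\log N'$.*

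(ii) *If $|X^-|\ge N^2$, then every reduction of $X$ to a signed set of gap $N'$, of any size, has depth at least $k$.*

**Proof.** For (i) we pass to subsets, as is done in [2] and [10]. Let $X_j^\pm$ consist of the $j$-element subsets of $X^\pm$. Match a subset with the set of its partners if all its elements are matched, and leave it free otherwise. This is a reduction of depth $j$.

The gaps $\delta_j$ of the sets $X_j$ satisfy
$$\sum_{j\ge1}\delta_jt^j=(1+t)^{|X^-|}\big((1+t)^N-1\big).$$
The first factor is invertible in $\mathbf Z[[t]]$, so Lemma 2.2 gives integers $c_j$ with $\sum_{j\le k}c_j\delta_j=N'$. Take $|c_j|$ copies of $X_j$, reversing the signs when $c_j<0$. Their disjoint union has gap $N'$. The Euclidean algorithm finds the $c_j$, and subsets can be converted to and from their lexicographic ranks, within the stated time.

For (ii), depth zero is impossible because some element of the target is free. So let $k=p^{\alpha-\beta}>1$, where $p$ has exponents $\alpha$ in $N$ and $\beta$ in $N'$.

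A set of $N/p^\alpha$ positive elements has a $1$-hiding weight. Applying Lemma 4.1 $\alpha$ times gives a $p^\alpha$-hiding weight on a signed set of gap $N$. Since $3p-2\le p^2$, this set has size
$$(N/p^\alpha)(3p-2)^\alpha\le N^2.$$
By adding permanently matched pairs, we obtain a $p^\alpha$-hiding weight $\mu$ on $X$.

Given a reduction of depth $d$, compose it with a reduction from (i), of depth $p^\beta$, to a set $X''$ of gap $N'/p^\beta$. For every matching of $X$, the resulting matching of $X''$ satisfies
$$N'/p^\beta=\sum_{v\in X''}\operatorname{sign}(v)\,\mathbf 1[v\text{ is free}] .$$
Each indicator on the right is a sum, over leaves of a decision tree, of indicators of defective observations of size at most $dp^\beta$. If $dp^\beta<p^\alpha$, then summing against $\mu$ gives $N'/p^\beta=0$ in $\mathbf F_p$, which is false. Hence $d\ge k$. $\square$

The bijective pigeonhole principle on $X$ has a variable $x_e$ for each pair $e$ of elements of opposite signs. A *Nullstellensatz refutation* is an identity
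$$1=\sum_{v\in X}g_v\Big(1-\sum_{e\ni v}x_e\Big)$$
modulo the relations $x_e^2=x_e$, and $x_ex_{e'}=0$ for distinct intersecting pairs. We measure its degree by $\max_v\deg g_v$.

**Corollary 4.3.** *Let $p$ be prime and $b\ge p^{2\alpha}$. For $b+p^\alpha$ pigeons and $b$ holes, the least degree of a Nullstellensatz refutation over $\mathbf F_p$ is $p^\alpha-1$.*

**Proof.** The upper bound is in [2]. On matchings, a monomial of degree at most $p^\alpha-2$ times $1-\sum_{e\ni v}x_e$ is zero or the indicator of a defective observation of size less than $p^\alpha$. Summing a refutation of that degree against a $p^\alpha$-hiding weight would give $1=0$. $\square$

We return to complementarity problems. Identify $\mathbf R^2$ with $\mathbf C$, and put
$$\omega=(-1,-1),\qquad \ell(t)=\omega\exp(-2\pi\sqrt{-1}\,t).$$
Let $a>b\ge1$, and let $\mathfrak m$ be a matching between $\{1,\dots,a\}$ and a disjoint copy of $\{1,\dots,b\}$. Write $r(i)$ for the partner of $i$ in the first set and $c(j)$ for the partner of $j$ in the second, with value $0$ at free elements.

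Define $f_{\mathfrak m}$ on the edges of the unit grid in $\mathbf R^2_+$ as follows. For $0\le t\le1$, put
$$f_{\mathfrak m}(i+t,j)=\ell(t)\quad\text{if }1\le i\le a\text{ and }j>r(i),$$
$$f_{\mathfrak m}(i,j+t)=\ell(t)\quad\text{if }1\le j\le b\text{ and }i>c(j),$$
and put $f_{\mathfrak m}=\omega$ on all other edges. The winding number around the cell with lower left corner $(i,j)$ is
$$\mathbf 1[1\le i\le a,\ r(i)=j]-\mathbf 1[1\le j\le b,\ c(j)=i]. \tag{5}$$
It vanishes except at the cells $(i,0)$ with $i$ free and $(0,j)$ with $j$ free.

There are at most sixteen boundary patterns for a cell. Fix a Lipschitz extension of each one, of constant modulus $\sqrt2$ when the winding number is zero. Then all $f_{\mathfrak m}$ have a common absolute Lipschitz constant $\Lambda$. Off the open box $(0,a+1)\times(0,b+1)$, their values do not depend on $\mathfrak m$, and on the axes they equal $\omega$. Put $\varepsilon=1/(2\Lambda+2)$.

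The problem $CP[a,b]$ is the following. We are given an oracle for a $\Lambda$-Lipschitz mapping $f:\mathbf R^2_+\to\mathbf R^2$ that has these prescribed values off the open box. We must find an *$\varepsilon$-solution*, that is, a point $x\ge0$ with
$$|\min(x_i,f_i(x))|\le\varepsilon,\qquad i=1,2 .$$
By (5), these mappings form a class of degree $N=a-b$.

Reductions of $CP[a,b]$ to a signed set are defined as before. Queries are now evaluations of $f$, and an answer "free" requires that one of the evaluated points be an $\varepsilon$-solution.

**Theorem 4.4.** *Let $N=a-b\ge1$, $b\ge N^2$, $N'\ge1$ and $k=q(N,N')$. The least depth of a reduction of $CP[a,b]$ to a signed set of gap $N'$ lies between $k/2$ and $3k$. Depth $3k$ is attained in time polynomial in $k$, $\log a$ and $\log N'$ per query.*

**Proof.** Within distance $\varepsilon$ of the axes, both coordinates of $f_{\mathfrak m}$ are at most $-1+\Lambda\varepsilon<-\varepsilon$. So an $\varepsilon$-solution $x$ has $x_1,x_2>\varepsilon$, and hence $\|f_{\mathfrak m}(x)\|\le\sqrt2\,\varepsilon$. It must lie inside a cell of nonzero winding number.

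An evaluation of $f_{\mathfrak m}$ in the cell $(i,j)$ needs at most the two queries $r(i)$ and $c(j)$. By (5), at an $\varepsilon$-solution one of them is answered "free". A reduction of $CP[a,b]$ of depth $d$ thus gives a reduction of the matching problem of depth $2d$. By Theorem 4.2, $d\ge k/2$.

For the upper bound it suffices, by Theorem 4.2, to reduce $CP[a,b]$ with depth $3$ to a signed set of gap $N$. We use the classical door-to-door argument. Triangulate the box by a grid of spacing $1/H$ with diagonals, where $H\ge8$ is a fixed integer with $\sqrt2\Lambda/H\le\varepsilon$. Label a vertex $0$ if $f\ge0$ there, $1$ if $f_1<0$, and $2$ otherwise. On a triangle with all three labels, each coordinate of $f$ vanishes somewhere. Its vertices are therefore $\varepsilon$-solutions.

Call an edge with labels $0$ and $2$ a *door*, to be crossed with the label $2$ on the left. Each unit boundary edge carrying $\ell$ contains exactly one door. So the boundary has $a$ entrances on the top side, $b$ exits on the right side, and no other doors.

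Give every interior edge a positive and a negative element. Give each entrance a positive element and each exit a negative one. This signed set is independent of $f$ and has gap $N$.

Match the two elements of an interior edge that is not a door. For a door, assign its positive element to the triangle entered and its negative element to the triangle left. A triangle with two doors receives two elements of opposite signs, and we match them. A triangle with one door has all three labels, and we leave its element free. Each query is answered by evaluating $f$ at the vertices of one triangle. $\square$

**Corollary 4.5.** *Consider any family of triples $(a,b,N')$ with $N=a-b\ge1$, $b\ge N^2$ and $1\le N'\le a$. The problems $CP[a,b]$ have black-box reductions to matching problems of gap $N'$, in time polynomial in $\log a$, if and only if $q(N,N')$ is bounded by a polynomial in $\log a$. In particular, they belong to PPAD in the black-box model if and only if $q(N)$ is so bounded.*

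**Proof.** A black-box reduction includes a procedure that recovers an $\varepsilon$-solution from a free element. Append its queries, and one evaluation at its output, to the decision tree of that element. This gives a reduction in our sense, of polynomial depth. Both directions now follow from Theorem 4.4. $\square$

For example, take $b=N^2$. The problems of degree $N=\operatorname{lcm}(1,\dots,s)$ belong to black-box PPAD, although $N$ is exponentially large. Those of degree $2^s$ or $s!$ do not.
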